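# How Much Can the Smoothing Distribution Matter? Sharp Bounds on the Gain from Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can use any noise distribution, but it has not been known how much certified robustness depends on this choice. We determine the largest possible gain. At equal certified accuracy, with the base classifier optimized for each noise, the best noise can certify an $\ell_q$ radius larger than that of the best Gaussian by a factor of order $d^{\max(1/2,1/q)}/\sqrt{\log d}$, and never by more. For $\ell_2$ and $\ell_\infty$ attacks the factor is $\sqrt{d/\log d}$. It is attained by a new family of distributions that differ from a Gaussian in one random direction. For $q\ge2$, the same loss is suffered by every sign-symmetric noise and by every polynomial-size list of noises fixed in advance. The proofs rest on a structure theorem, valid for every noise density and every norm, which replaces a certified classifier by a quadratic form in a band-limited function.

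## 1 Introduction

Randomized smoothing makes a classifier certifiably robust by averaging it over additive noise [2, 3]. Zhang, Ye, Gong, Zhu and Liu [1] derived a certificate for arbitrary noise. They argued that the Gaussian is a poor choice in high dimension, even against $\ell_2$ attacks, and gained several points of certified accuracy by reshaping it.

Theory has mostly pointed the other way. For $q\ge2$, no noise can be much smaller than the Gaussian that certifies the same $\ell_q$ radius [4, 5, 6]. These results concern the *size* of the noise. But two noises of the same size can preserve very different information about the label. We therefore ask the question directly: *at equal certified accuracy, how much larger a radius can the best noise certify than the best Gaussian?*

**Our Contributions**  For $1\le q\le\infty$, put
$$\beta=\max(1/2,\,1/q),\qquad G_q=d^{\beta}/\sqrt{\log d}.$$

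* Whatever any noise certifies at radius $r$, some Gaussian certifies at radius $cr/G_q$, point by point (Theorem 2).
* The factor $G_q$ is necessary. On explicit data, a new *probe distribution* certifies every point at radius $r$. At radius $Cr/G_q$, every Gaussian has certified accuracy at most $51\%$, whatever its covariance and base classifier (Theorem 3).
* The noise must be fitted to the data. Symmetric noises, including all those of [1], fail in the same way, and so does any short list of noises fixed in advance (Theorem 4).

| Attack | Largest gain over all Gaussians | Largest gain over all symmetric noises |
|---|---|---|
| $\ell_1$ | $\Theta(d/\sqrt{\log d})$ | $\Omega(d/\log d)$ |
| $\ell_2$ | $\Theta(\sqrt{d/\log d})$ | $\Theta(\sqrt{d/\log d})$ |
| $\ell_\infty$ | $\Theta(\sqrt{d/\log d})$ | $\Omega(\sqrt{d/\log d})$ |

## 2 Related Works

**Choice of Noise**  Yang et al. [4] relate optimal level sets of the noise to Wulff crystals, and Hong et al. [8] tune a shape parameter numerically. The barriers in [4, 5, 6] bound the radius in terms of the magnitude of the noise. In differential privacy, Wei et al. [7] prove that the Gaussian is asymptotically optimal at fixed second moment in the high-privacy regime. Gao et al. [9] show that smoothing can shrink the set of realizable hypotheses. To our knowledge, no earlier work determines the gap between noises when the base classifier is optimized for each.

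**Richer Certificates**  Certificates can also be improved with derivatives or a second sampling distribution [10, 11]. We keep the certificate of [1, 3] and vary the noise.

**Techniques**  The probe distribution is an additive relative of randomized ablation [12]. Gaining a logarithm by unbiased estimation of a smooth approximant, and proving sharpness by moment matching, are ideas from functional estimation [13, 14]. Our second data set is modeled on hidden hypermatching [15], and Lemma 1 adapts the polynomial method for parity [16]. Fourier analysis of the square root of a density appears already in [20]. We also use random signs as in [17], and a minimax argument in the style of Maurey's factorization theorems [19].

## 3 Certified Classifiers as Band-Limited Forms

### 3.1 Background

**Certification**  Labels are $y\in\{\pm1\}$. A base classifier is a measurable $f:\mathbb R^d\to[0,1]$, and we write $f^{+1}=f$ and $f^{-1}=1-f$. A smoothing distribution, or *noise*, is any probability density $\pi$ on $\mathbb R^d$. Put $\pi_\delta=\pi(\cdot-\delta)$. The confidence in label $y$ is $f^y_\pi(x)=\int f^y(x+z)\pi(z)\,dz$. The functional optimization bound of [1] is
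$$\mathcal L_\pi(p,\delta)=\inf\Big\{\int g\,\pi_\delta\ :\ 0\le g\le1,\ \int g\,\pi\ge p\Big\}.$$
With $\Phi$ the standard normal distribution function and $0<p<1$, it satisfies [1, 3]
$$\mathcal L_\pi(p,\delta)\ge p-\mathrm{TV}(\pi,\pi_\delta),\qquad \mathcal L_{\mathcal N(0,\Sigma)}(p,\delta)=\Phi\big(\Phi^{-1}(p)-\|\Sigma^{-1/2}\delta\|_2\big).\tag{1}$$

Confidences are estimated by sampling, so we fix a precision $\varepsilon\in(0,0.1]$. We say that $(\pi,f)$ **certifies $(x,y)$ at radius $r$** if
$$\mathcal L_\pi\big(f^y_\pi(x)-\varepsilon,\ \delta\big)>\tfrac12\qquad\text{for all }\|\delta\|_q\le r.$$
For a data distribution $P$, the best certified accuracy of $\pi$ is
$$\mathrm{Acc}_P(\pi,r)=\sup_f\ P\{(\pi,f)\text{ certifies }(x,y)\text{ at radius }r\}.$$

**Conventions**  Unless stated otherwise, $c,C,d_0$ are positive constants that depend only on $\varepsilon$, and $d\ge d_0$. For a function $\psi$, $\|\psi\|$ is its $L^2$ norm and $\hat\psi$ is its unitary Fourier transform. For a probability measure $\nu$, $\hat\nu$ is its characteristic function. All statements are invariant under a common rescaling of data, noise and radius.

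### 3.2 A Structure Theorem

For real $\psi$ with $\|\psi\|\le1$, define
$$H_{f,\psi}(x)=\int\big(2f(x+z)-1\big)\,\psi(z)^2\,dz.$$
By Cauchy–Schwarz, any two such functions satisfy
$$|H_{f,\psi}|\le1,\qquad |H_{f,\psi}-H_{f,\psi'}|\le2\|\psi-\psi'\|.\tag{2}$$

The choice $\psi=\sqrt\pi$ gives the smoothed classifier. A certificate does not force $\sqrt\pi$ to be smooth, and much of its energy may lie at very high frequencies. Nevertheless, a band-limited $\psi$ reproduces every certified prediction.

**Theorem 1 (Band-Limited Form).** *There is $c_0=c_0(\varepsilon)>0$ such that the following holds in every dimension and for every attack norm. Let $\pi$ be a noise, let $r>0$, and let $\nu$ be a probability measure on the attack ball of radius $c_0r$. Then there is a real $\psi$ with $\|\psi\|\le1$ such that:*

*I) $\hat\psi$ vanishes outside $\{\xi:|\hat\nu(\xi)|\ge0.9\}$.*

*II) For every $f$, if $(\pi,f)$ certifies $(x,y)$ at radius $r$, then $yH_{f,\psi}(x)\ge\varepsilon/4$.*

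*III) $\psi$ is invariant under every orthogonal map that preserves $\pi$ and $\nu$.*

All proofs are in Appendix A.

### 3.3 Simulation by Gaussian Noise

**Theorem 2.** *Let $1\le q\le\infty$. For every noise $\pi$ and $r>0$ there is a covariance $\Sigma\succ0$ with the following property. For every $f$ there is $\tilde f$ such that each pair certified by $(\pi,f)$ at radius $r$ is certified by $(\mathcal N(0,\Sigma),\tilde f)$ at radius $cr/G_q$. For $q\le2$ one may take $\Sigma=(cr/G_q)^2I$.*

**Remark**  Certified points with opposite labels are more than $2r$ apart. A nearest-neighbor classifier therefore gives an easy simulation, with loss $O_q(d^\beta)$ for finite $q$ and $O(\sqrt{d\log d})$ for $q=\infty$. Theorem 2 improves these by the logarithmic factors needed for a sharp result. It does so by running the heat equation backwards on the form of Theorem 1.

## 4 Attaining the Bound with a New Distribution Family

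### 4.1 Radial Reshaping and Probe Distributions

For $\ell_2$ attacks, [1] proposes $\pi(z)\propto\|z\|_2^{-k}e^{-\|z\|_2^2/2\sigma^2}$ with $0<k<d$. This is a mixture of centered isotropic Gaussians, because $\|z\|_2^{-k}\propto\int_0^\infty t^{k/2-1}e^{-t\|z\|_2^2}dt$. Such a mixture gains at most a constant factor on any data.

**Proposition 1.** *If $q=2$ and $\pi$ is a mixture of centered isotropic Gaussians, Theorem 2 holds with $G_q$ replaced by $1$.*

A large gain requires noise that preserves a small part of the input at high precision. We first describe data for which this is useful.

**Parity Data**  Take vectors $v_{ij}\in\mathbb R^d$, indexed by blocks $i\le b$ and positions $j\le n$, where $b\le d$. Draw $y$ uniformly. Independently for each block, draw signs $\omega_{i1},\dots,\omega_{in}$ uniformly subject to $\prod_j\omega_{ij}=y$. Set
$$x=\sum_{i,j}\omega_{ij}v_{ij}.$$
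We use two instances.

* **$P_U$.** Here $U$ is an orthogonal matrix with columns $u_i$, $b=d$, and $v_{ij}=u_i$. Put $w_i=u_i$. For $q<2$ we take $U=I$. For $q\ge2$ we take $U=DU_0$, where $D$ is any diagonal sign matrix and $U_0$ is the orthogonal Hartley matrix, $(U_0)_{jk}=d^{-1/2}(\cos+\sin)(2\pi jk/d)$. Its entries have size at most $\sqrt{2/d}$.
* **$P'_\Pi$.** Here $\Pi$ is a permutation matrix, $n\le d$, $b=\lfloor d/n\rfloor$, and $v_{ij}=\Pi e_{(i-1)n+j}$. Put $w_i=\sum_jv_{ij}$.

In both cases the $w_i$ are orthogonal and of equal length, and $\langle w_i,x\rangle=\sum_j\omega_{ij}$. This number is congruent to $n$ modulo $4$ if $y=1$, and to $n+2$ if $y=-1$. So any one block determines the label.

**Probe Distribution**  Let $\sigma=d^\beta$. Let $B$ be the smallest multiple of $4$ exceeding $2n+1+\sigma\|w_1\|_2\sqrt{2\log(20d)}$. To sample $z\sim\pi^*$:

1. Draw $z\sim\mathcal N(0,\sigma^2I)$ and a uniform block $i^*$.
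2. Replace the component of $z$ along $w_{i^*}$ by an independent one, so that $\langle w_{i^*},z\rangle$ is uniform on $(B-1,B+1)\cup(-B-1,-B+1)$.

The offset $B$ tells the classifier which block was kept precise. The attacker does not know that block and must spread the perturbation over all of them.

**Proposition 2.** *With a suitable base classifier, $\pi^*$ certifies every point of $P_U$ at radius $r=d^{1/q}/4$. Likewise it certifies every point of $P'_\Pi$ at radius $r'=d^{1/q}/(8n)$.*

For $n=O(\log d)$, the noise $\pi^*$ is centered and has covariance $(1+o(1))\sigma^2I$. The Gaussian $\mathcal N(0,\sigma^2I)$ would also certify a radius of order $d^{1/q}$ if it classified correctly. Thus the probe is consistent with the barriers of [4, 5, 6].

### 4.2 Separation for $\ell_1$, $\ell_2$ and General $\ell_q$ Regions

A form with only low frequencies cannot read the label.

**Lemma 1.** *For each $\gamma\in(0,1)$ there are $\eta\in(0,1)$ and $d_1$, depending only on $\gamma$, such that the following holds. Take parity data with $d\ge d_1$ and $n\ge\log d$, and put*
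$$\Omega=\Big\{\xi:\ \sum_{j}\sin^2\langle\xi,v_{ij}\rangle\le\eta n\ \text{ for all }i\Big\}.$$
*If $\psi$ is real, $\|\psi\|\le1$ and $\int_{\Omega^c}|\hat\psi|^2\le\gamma^2/16$, then $P\{yH_{f,\psi}(x)\ge\gamma\}\le0.51$ for every $f$.*

In the next two theorems, $r$ and $r'$ are the radii of Proposition 2, at which the probe has accuracy $1$.

**Theorem 3.** *Let $1\le q\le\infty$ and $n\ge\log d$. For every $\Sigma\succ0$,*
$$\mathrm{Acc}_{P_U}\Big(\mathcal N(0,\Sigma),\ C\sqrt{\log(1/\varepsilon)}\;r/G_q\Big)\le0.51.$$
*Here $C$ and $d_0$ are absolute constants.*

In particular, the polynomial separation persists at precision $\varepsilon=1/\mathrm{poly}(d)$.

For a class $\mathcal C$ of noises, let $\rho_P(\mathcal C)$ be the supremum of the radii at which some member of $\mathcal C$ has certified accuracy above $0.9$. Theorem 2, Proposition 2 and Theorem 3 together give our main conclusion.

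**Corollary 1.** *For every $1\le q\le\infty$,*
$$c\,G_q\ \le\ \sup_P\ \frac{\rho_P(\text{all noises})}{\rho_P(\text{all Gaussians})}\ \le\ C\,G_q,$$
*where $P$ ranges over data distributions for which the numerator is positive and finite.*

One might hope that a better default noise avoids this loss. Call a noise *sign-symmetric* if it is invariant under sign changes of the coordinates.

**Theorem 4.** *Let $\pi_1,\dots,\pi_M$ be arbitrary noises, where $M\ge1$, and let $n=\lceil\log(Md)\rceil\le d$.*

*I) If $q\ge2$, there is a sign matrix $D$ such that*
$$\mathrm{Acc}_{P_{DU_0}}\big(\pi,\ Cr\sqrt{n/d}\big)\le0.51$$
*for every $\pi$ in the list and every sign-symmetric $\pi$.*

*II) If $q<2$, there is a permutation matrix $\Pi$ such that*
$$\mathrm{Acc}_{P'_\Pi}\big(\pi,\ Cr'n/d^{1/q}\big)\le0.51$$
*for every $\pi$ in the list and every permutation-invariant $\pi$.*

**Remark**  Both parts cover Laplace noise, uniform noise on any $\ell_p$ ball, and all the families of [1], with any parameters. Part I also shows that a list which is within a factor $K$ of optimal on all data must satisfy $\log(Md)\ge cd/K^2$. For $q=2$, Theorem 2 uses a single isotropic Gaussian that depends only on $r$, $d$ and $\varepsilon$. So although the Gaussian can be very far from optimal, no polynomial-size list of noises has a worst-case loss of smaller order.

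### 4.3 $\ell_\infty$ Certification on the Unit Cube

Zhang et al. [1] ask how smoothing can give nontrivial $\ell_\infty$ certificates in very high dimension. On some data, the whole polynomial loss comes from the choice of noise.

**Corollary 2.** *There is a data distribution on $[0,1]^d$ on which a probe distribution certifies every point at $\ell_\infty$ radius $c/\log d$. On the same data, every Gaussian and every sign-symmetric noise has certified accuracy at most $0.52$ at radius $C/\sqrt{d\log d}$.*

## 5 Conclusion

Designing the noise can improve the certified radius by a factor of order $G_q$, and by no more. This supports the thesis of [1] that the Gaussian is suboptimal even against $\ell_2$ attacks. The gain comes from fitting the noise to the data.

The results are asymptotic, and the constants are large. The separating data are synthetic, and we make no claim about the gain on natural images. For $q<2$, Theorem 4 falls short of $G_q$ by a factor $\sqrt{\log d}$. It remains open whether a near-optimal noise can be learned efficiently from samples.

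## A Proofs

We use the following Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\le\mu\le t$, then
$$\Pr(X\ge t)\le(e\mu/t)^t.\tag{3}$$
It also holds for sampling without replacement, where the moment generating function is at most that for sampling with replacement [18, Theorem 4].

### A.1 Proof for Theorem 1

Set
$$\Lambda=\frac2\varepsilon,\qquad a=\frac{\varepsilon}{16\log\Lambda},\qquad\theta=\frac1{1+a},\qquad k=\Big\lceil\frac{1536}{a\varepsilon^2}\Big\rceil,\qquad c_0=\frac1k.$$
For $0\le j\le k$, define the power means
$$\kappa_j=(\pi^\theta*\nu^{*j})^{1/\theta},\qquad\psi_j=\sqrt{\kappa_j}.$$
Jensen's inequality gives $\kappa_j\le\pi*\nu^{*j}$, so $\int\kappa_j\le1$. We show that every $\psi_j$ preserves the certified predictions, and that some $\psi_j$ is nearly band-limited.

**Every $\psi_j$ has a margin.** Let $(x,y)$ be certified. Put $g=f^y(x+\cdot)$ and $p=\int g\pi$, and let $\delta$ lie in the attack ball of radius $r$. The set $\{\pi_\delta>\Lambda\pi\}$ has $\pi$-mass at most $1/\Lambda=\varepsilon/2$. Hence
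$$g'=(1-\varepsilon/2)\,g\,\mathbf 1\{\pi_\delta\le\Lambda\pi\}$$
satisfies $\int g'\pi\ge p-\varepsilon$. The certificate gives $\int g'\pi_\delta>1/2$, and therefore
$$\int g\,\min(\pi_\delta,\Lambda\pi)\ge\frac12+\frac\varepsilon4.\tag{4}$$

The measure $\nu^{*j}$ is supported in this ball. Put $\mu=\mathbb E_{\delta\sim\nu^{*j}}\min(\pi_\delta,\Lambda\pi)$, so that $\int g\mu\ge1/2+\varepsilon/4$. For $0\le Y\le\Lambda\pi$ and $\pi>0$ we have $Y^\theta\ge Y(\Lambda\pi)^{\theta-1}$. Thus, wherever $\mu>0$,
$$\kappa_j\ge\mu\Big(\frac{\mu}{\Lambda\pi}\Big)^{a}\ge\mu-a\mu\log\frac{\Lambda\pi}{\mu}.$$
The subtracted term is nonnegative. With $m=\int\mu\le1$, Jensen's inequality and $\Lambda\ge e$ give
$$\int\mu\log(\Lambda\pi/\mu)\le m\log(\Lambda/m)\le\log\Lambda.$$
So $\int g\kappa_j\ge1/2+3\varepsilon/16$, and
$$yH_{f,\psi_j}(x)=2\int g\kappa_j-\int\kappa_j\ge\frac{3\varepsilon}8.\tag{5}$$

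**Some $\psi_j$ is nearly band-limited.** Fix $z$ and let $Z=\psi_j(z-\delta)$ with $\delta\sim\nu$. Since $\frac1{2\theta}=a+\frac{1-a}2$, Hölder's inequality and the AM–GM inequality give
$$\kappa_{j+1}(z)=(\mathbb EZ^{2\theta})^{1/\theta}\le(\mathbb EZ)^{2a}(\mathbb EZ^2)^{1-a}\le a(\mathbb EZ)^2+(1-a)\mathbb EZ^2.$$
Integrating in $z$ and applying Plancherel's theorem,
$$\int\kappa_j-\int\kappa_{j+1}\ge a\big(\|\psi_j\|^2-\|\psi_j*\nu\|^2\big)=a\int(1-|\hat\nu|^2)|\hat\psi_j|^2.$$
The left sides sum to at most $1$ over $j<k$. So for some $j$ the last integral is at most $1/(ak)$.

For this $j$, define $\hat\psi=\hat\psi_j\mathbf 1\{|\hat\nu|\ge0.9\}$. The cutoff set is symmetric, so $\psi$ is real. Moreover
$$\|\psi-\psi_j\|^2\le\frac6{ak}\le\Big(\frac\varepsilon{16}\Big)^2.$$
Part I holds by construction, and II follows from (2) and (5). Every step respects the common orthogonal symmetries of $\pi$ and $\nu$, which gives III. ∎

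### A.2 Proof for Theorem 2

Rescale so that $r=1$. Put $\bar q=\max(q,2)$ and
$$\mathcal S=\mathrm{conv}\{vv^\top:\|v\|_{\bar q}\le1\}.$$

**Two frequency constraints.** Fix $S\in\mathcal S$ and let $W\sim\mathcal N(0,S)$. By convexity, the vector $(\sqrt{S_{ii}})_i$ has $\ell_{\bar q}$ norm at most $1$. Its $\ell_q$ norm is therefore at most $d^{\beta-1/2}$. The expected maximum of the absolute values of $d$ standard normal variables is at most $\sqrt{2\log2d}$. Hence
$$\mathbb E\|W\|_q\le T:=d^{\beta-1/2}\sqrt{2\log2d}.$$

Let $t=c_0/(200T)$ and $\tau=c_0d^{-1/q}/2$. Let $\nu_1$ be uniform on $[-\tau,\tau]^d$. Let $\nu_2$ be the law of $tW$ conditioned on $\|tW\|_q\le c_0/2$, an event of probability at least $0.99$. Since $|\sin u/u|\le e^{-\min(u^2,1)/6}$,
$$|\hat\nu_1(\xi)|\le e^{-\min(\tau^2\|\xi\|_2^2,\,1)/6},\qquad|\hat\nu_2(\xi)|\le e^{-t^2\xi^\top S\xi/2}+0.02.\tag{6}$$
Apply Theorem 1 with $\nu=\nu_1*\nu_2$. As $e^{-1/6}<0.9$, it gives a function $\psi_S$ whose Fourier transform is supported in
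$$\{\|\xi\|_2\le1/\tau\}\cap\{\xi^\top S\xi\le t^{-2}\}.$$

**A bound in all directions.** The matrix $J_S=\int\xi\xi^\top|\hat\psi_S|^2$ satisfies $\mathrm{tr}(SJ_S)\le t^{-2}$. Since $\mathcal S$ is compact and convex, the minimax theorem gives
$$\inf_{J\in\mathrm{conv}\{J_S\}}\ \max_{S\in\mathcal S}\mathrm{tr}(SJ)=\max_{S\in\mathcal S}\ \inf_{J}\mathrm{tr}(SJ)\le t^{-2}.$$
So some finite convex combination $J=\sum_l\lambda_lJ_{S_l}$ satisfies $v^\top Jv\le2t^{-2}\|v\|_{\bar q}^2$ for all $v$.

Define the vector-valued function $\Psi=(\sqrt{\lambda_l}\,\psi_{S_l})_l$ and put $H=\sum_l\lambda_lH_{f,\psi_{S_l}}$. Then $\|\Psi\|\le1$ and $\|\partial_v\Psi\|^2=v^\top Jv$. At every certified pair, $yH(x)\ge\varepsilon/4$.

**The covariance.** Define
$$\Sigma^{-1}=\frac{16}{\tau^2\log d}\,I+\sqrt d\,J.$$
This matrix does not depend on $f$. We have $d^{2/q}\|v\|_2^2\le d^{2\beta}\|v\|_{\bar q}^2$ and $\sqrt d\,T^2\le CG_q^2$. It follows that
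$$\|\Sigma^{-1/2}v\|_2\le CG_q\|v\|_{\bar q}\le CG_q\|v\|_q.\tag{7}$$
On the ball $\|\xi\|_2\le1/\tau$ we also have $\xi^\top\Sigma\xi\le R^2:=(\log d)/16$.

**Reversing the heat flow.** Let $F,F'$ be real vector-valued $L^2$ functions whose Fourier transforms are supported in this ball. Put
$$[F,F'](x)=\int(2f(z)-1)\,\langle F(z-x),F'(z-x)\rangle\,dz.$$
This function is smooth and bounded by $\|F\|\|F'\|$. Note that $H=[\Psi,\Psi]$.

Let $A=\frac12\mathrm{tr}(\Sigma\nabla^2)$ and $\nabla_\Sigma=\Sigma^{1/2}\nabla$, both acting componentwise. By Plancherel, $\|\nabla_\Sigma F\|\le R\|F\|$ and $\|AF\|\le\frac12R^2\|F\|$. The product rule gives
$$A[F,F']=[AF,F']+[\nabla_\Sigma F,\nabla_\Sigma F']+[F,AF'].$$
By induction,
$$\sup_x|A^j[F,F']|\le(2R^2)^j\,\|F\|\,\|F'\|.\tag{8}$$

Every derivative of $H$ is a finite sum of brackets. So the series $H_s=\sum_{j\ge0}(-s)^jA^jH/j!$ converges uniformly for $0\le s\le1$, together with each of its derivatives, and $\partial_sH_s=-AH_s$. For $Z\sim\mathcal N(0,\Sigma)$, the heat equation then gives $\frac d{ds}\mathbb EH_s(x+\sqrt sZ)=0$. Thus
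$$\mathbb EH_1(x+Z)=H(x).$$
Since $\partial_vH=-2[\partial_v\Psi,\Psi]$ and $J\preceq d^{-1/2}\Sigma^{-1}$, (8) also gives
$$|\partial_vH_1|\le2e^{2R^2}\sqrt{v^\top Jv}\le2d^{-1/8}\|\Sigma^{-1/2}v\|_2.$$
Gaussian concentration for Lipschitz functions shows that, at every certified pair,
$$\Pr\big(yH_1(x+Z)\le0\big)\le\exp(-\varepsilon^2d^{1/4}/128)\le0.01.$$

Take $\tilde f=\mathbf 1\{H_1>0\}$. Since $\Phi^{-1}(0.99-\varepsilon)>1$, (1) and (7) give the radius $cr/G_q$.

If $q\le2$, then (7) says that $\Sigma\succeq\sigma^2I$ with $\sigma=1/(CG_q)$. Replace $\tilde f$ by its convolution with $\mathcal N(0,\Sigma-\sigma^2I)$. Its confidences under $\mathcal N(0,\sigma^2I)$ are the same as before, so it certifies radius $\sigma$. ∎

### A.3 Proof for Proposition 1

We first record a standard amplification step.

**Lemma 2.** *Given $f$, $\Sigma$ and an integer $k\ge1$, there is $f'$ such that, for all $x,y$ and $\gamma>0$, if $f^y_{\mathcal N(0,\Sigma)}(x)\ge1/2+\gamma$ then $(f')^y_{\mathcal N(0,\Sigma/k)}(x)\ge1-e^{-2k\gamma^2}$.*

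*Proof.* The mean of $k$ independent samples from $\mathcal N(x,\Sigma)$ has law $\mathcal N(x,\Sigma/k)$. The residuals are independent of the mean, and their law does not depend on $x$. So the samples can be regenerated from the mean. At each sample $u$, independently draw the label $+1$ with probability $f(u)$, and $-1$ otherwise. Let $f'$ be the probability, given the mean, of a strict majority for $+1$. Hoeffding's inequality gives the claim. ∎

Now let $m=\lceil2/\varepsilon\rceil$. The slabs $\{|z_1-lr/m|<r/(2m)\}$, for $1\le l\le m$, are disjoint. One of them, $E$, has $\pi$-mass at most $\varepsilon/2$. Let $\delta=(lr/m)e_1$ be its center.

For a certified pair put $g=f^y(x+\cdot)$. Testing the certificate with $(1-\varepsilon/2)g\mathbf 1_{E^c}$, as in (4), gives
$$\int_{E^c}g\,\pi_\delta\ge\frac12+\frac\varepsilon4.$$
Put $s_0=r\sqrt{\varepsilon/8}/(2m)$. By Chebyshev's inequality, each component $\mathcal N(\delta,s^2I)$ of $\pi_\delta$ with $s<s_0$ has mass at most $\varepsilon/8$ outside $E$. Raise all these scales to $s_0$ and call the resulting shifted mixture $\pi'$. Then $\int g\,\pi'\ge1/2+\varepsilon/8$.

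The distribution $\pi'$ is the convolution of $\mathcal N(0,s_0^2I)$ with a probability measure, which we absorb into $f$. Lemma 2, with $k=\lceil150/\varepsilon^2\rceil$, gives confidence at least $0.99$ under $\mathcal N(0,s_0^2I/k)$. By (1), this certifies radius $s_0/\sqrt k=cr$. ∎

### A.4 Proof for Proposition 2

On input $u$, the classifier finds the index $i$ that maximizes $|\langle w_i,u\rangle|$. It outputs $+1$ exactly when $\langle w_i,u\rangle$ is at distance less than $1$ from $n+4\mathbb Z$.

With probability at least $0.9$, every $i\ne i^*$ satisfies $|\langle w_i,z\rangle|\le\sigma\|w_1\|_2\sqrt{2\log(20d)}$. Since $|\langle w_i,x\rangle|\le n$, the classifier then selects $i^*$. Since $4$ divides $B$, it outputs $y$. So the confidence is at least $0.9$ at every data point.

Given $i^*$, the noise is the product of a Gaussian and the one-dimensional probe. Hence
$$\mathrm{TV}(\pi^*,\pi^*_\delta)\le\frac{\|\delta\|_2}{\sigma\sqrt{2\pi}}+\frac1{2b}\sum_i|\langle w_i,\delta\rangle|.$$
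Put $s=d^{-1/q}\|\delta\|_q$. The first term is at most $s/2$.

For $P_U$, the second term is $\|U^\top\delta\|_1/(2d)\le s/2$. This follows from Hölder's inequality if $U=I$, and from $\|U^\top\delta\|_1\le\sqrt d\,\|\delta\|_2$ if $q\ge2$. For $P'_\Pi$, the second term is at most $\|\delta\|_1/(2b)\le ns$, because $b\ge d/(2n)$.

At the stated radii the total variation distance is therefore at most $1/4$. By (1), the certificate is at least $0.9-\varepsilon-1/4>1/2$. ∎

### A.5 Proof for Lemma 1

By the Weierstrass theorem, there is a polynomial $Q:[-1,1]\to[0,1]$ with $Q\ge0.99$ on $[\gamma/2,1]$ and $Q\le0.01$ on $[-1,-\gamma/2]$. Let $K$ be its degree, and put $\eta=e^{-9}/(2K^2)$.

By (2), restricting $\hat\psi$ to the symmetric set $\Omega$ changes $H=H_{f,\psi}$ by at most $\gamma/2$. So we may assume that $\hat\psi$ is supported in $\Omega$, and bound $P\{yH(x)\ge\gamma/2\}$ instead.

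Fix $1\le k\le K$. On $(\mathbb R^d)^k$, put $h=\prod_l(2f(z_l)-1)$ and $\Psi_x=\prod_l\psi(z_l-x)$. Then
$$H(x)^k=\int h\,\Psi_x^2,\qquad\hat\Psi_x=e^{-\mathrm i\langle\zeta,x\rangle}\hat\Psi_0,\qquad\zeta=\xi_1+\dots+\xi_k.$$

**One block.** Fix a block $i$ and the signs in all other blocks, so that $x=x'+\sum_j\omega_jv_{ij}$. Put $\alpha_j=\langle\zeta,v_{ij}\rangle$. Since $|\sin|$ is subadditive, Cauchy–Schwarz gives $\sum_j\sin^2\alpha_j\le k^2\eta n$ on the support of $\hat\Psi_0$.

Expand $\Psi_x=\sum_{S\subseteq[n]}\omega_S\Psi^S$ in the characters $\omega_S=\prod_{j\in S}\omega_j$. From $e^{-\mathrm i\omega_j\alpha_j}=\cos\alpha_j-\mathrm i\omega_j\sin\alpha_j$ we obtain
$$\|\Psi^S\|^2=\int\prod_{j\in S}\sin^2\alpha_j\prod_{j\notin S}\cos^2\alpha_j\;|\hat\Psi_0|^2.$$
The product is the probability of $S$ when each $j$ is included independently with probability $\sin^2\alpha_j$. Hence $\sum_S\|\Psi^S\|^2\le1$, and (3) gives
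$$\sum_{|S|\ge n/2}\|\Psi^S\|^2\le(2eK^2\eta)^{n/2}=e^{-4n}\le d^{-4}.$$

For uniform $\omega$, the means of $H^k$ under the two parities of this block differ by
$$2\,\mathbb E_\omega\big[\omega_{[n]}H^k\big]=2\sum_S\int h\,\Psi^S\Psi^{[n]\setminus S}.$$
One of $S$ and $[n]\setminus S$ has size at least $n/2$. By Cauchy–Schwarz, the difference is at most $4d^{-2}$ in absolute value.

**All blocks.** The blocks are independent given $y$. Switching their parities one at a time gives
$$\big|\mathbb E[H^k\mid y=1]-\mathbb E[H^k\mid y=-1]\big|\le4/d.$$
Consequently
$$0.99\,P\{yH\ge\gamma/2\}\le\tfrac12\mathbb E[Q(H)\mid y=1]+\tfrac12\mathbb E[1-Q(H)\mid y=-1]\le\tfrac12+O_\gamma(1/d).$$
This proves the lemma for large $d$. ∎

### A.6 Proof for Theorem 3

Fix $f$ and a radius $\rho$, and let $m=\max_{\|\delta\|_q\le\rho}\|\Sigma^{-1/2}\delta\|_2$. By (1), every certified pair has confidence greater than $\Phi(m)+\varepsilon$. We may assume that some pair is certified. Then $\Phi(m)<1-\varepsilon$, so $m^2\le2\log(1/\varepsilon)$. Also $\Phi(m)\ge1/2+\min(m,1)/3$.

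Apply Lemma 2 with $k=\lceil9/\min(m,1)^2\rceil$. It gives $f'$ with confidence at least $1-e^{-2}>3/4$ under $\mathcal N(0,\Sigma/k)$ at every certified pair. Let $\psi$ be the square root of this Gaussian density. Then $yH_{f',\psi}(x)\ge1/2$ at these pairs.

The function $|\hat\psi|^2$ is the density of $\mathcal N(0,k\Sigma^{-1}/4)$. Under this law, $\langle\xi,u_i\rangle$ has variance at most
$$\frac{km^2\|u_i\|_q^2}{4\rho^2}\le\frac{10\log(1/\varepsilon)\,d^{2/q-2\beta}}{\rho^2}.$$
Here we used $km^2\le20\log(1/\varepsilon)$ and $\|u_i\|_q\le\sqrt2\,d^{1/q-\beta}$.

Take $\gamma=1/2$ in Lemma 1, so that $\eta$ is an absolute constant. The set $\Omega$ contains $\{\max_i|\langle\xi,u_i\rangle|\le\sqrt\eta\}$. A union bound gives $\int_{\Omega^c}|\hat\psi|^2\le1/64$ as soon as
$$\rho\ge C\sqrt{\log(1/\varepsilon)\log d}\;d^{1/q-\beta}.$$
This is the stated radius, up to the value of $C$. Lemma 1 completes the proof. ∎

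### A.7 Proof for Theorem 4

Take $\gamma=\varepsilon/4$ in Lemma 1. Let $O$ be a uniformly random sign matrix in part I, and a uniformly random permutation matrix in part II. For the corresponding data, the set in Lemma 1 is $\Omega_O=O\Omega_I$.

Let $\rho$ be the radius in the statement. We will choose an $O$-invariant measure $\nu$ on the ball of radius $c_0\rho$ such that
$$|\hat\nu(\xi)|\ge0.9\quad\Longrightarrow\quad\Pr_O(\xi\notin\Omega_O)\le\frac{\gamma^2}{16M}.\tag{9}$$

This suffices. For each noise $\pi$, take $\psi$ from Theorem 1 at radius $\rho$, and put $E_\pi(O)=\int_{\Omega_O^c}|\hat\psi|^2$. By (9), $\mathbb E_OE_\pi(O)\le\gamma^2/(16M)$. So some $O$ satisfies $\sum_{l\le M}E_{\pi_l}(O)\le\gamma^2/16$. If $\pi$ has the stated symmetry, then so does $\psi$. In that case $E_\pi(O)$ does not depend on $O$ and is also at most $\gamma^2/16$. Theorem 1(II) and Lemma 1 now bound the certified accuracy by $0.51$ for all these noises simultaneously.

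**Part I.** Let $\nu$ be uniform on $[-\tau,\tau]^d$, where $\tau=c_0\rho d^{-1/q}$. By (6), $|\hat\nu(\xi)|\ge0.9$ implies $\|\xi\|_2\le1/\tau$. Each $\langle\xi,OU_0e_i\rangle$ is then a sum of independent random signs whose squared coefficients total at most $2/(d\tau^2)$. By Hoeffding's inequality,
$$\Pr_O(\xi\notin\Omega_O)\le2d\exp(-\eta d\tau^2/4).$$
For $\rho=Cr\sqrt{n/d}$ we have $d\tau^2=c_0^2C^2n/16$. Since $e^{-n}\le1/(Md)$, (9) holds when $C$ is large.

**Part II.** Choose an integer $t=t(\varepsilon)$ such that $(e/(t\eta))^\eta\le\gamma^2/(16e)$. Let $\nu$ be the law of a sum of $t$ independent steps. Each step picks a uniform coordinate and moves it by $-2$, $0$ or $2$, with probabilities $\frac14,\frac12,\frac14$. The sum has $\ell_q$ norm at most $2t$. Here $\rho=C/8$, so $2t\le c_0\rho$ when $C$ is large. Moreover
$$\hat\nu(\xi)=\Big(1-\frac1d\sum_l\sin^2\xi_l\Big)^t.$$
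Thus $|\hat\nu(\xi)|\ge0.9$ implies $\frac1d\sum_l\sin^2\xi_l\le1/t$.

Each block samples $n$ of the numbers $\sin^2\xi_l$ without replacement. By (3), their sum exceeds $\eta n$ with probability at most
$$\Big(\frac e{t\eta}\Big)^{\eta n}\le\frac{\gamma^2}{16}\,e^{-n}\le\frac{\gamma^2}{16Md}.$$
A union bound over the blocks gives (9). ∎

### A.8 Proof for Corollary 2

Take $q=\infty$, $M=1$ and $n=\lceil\log d\rceil$, and use the data of Theorem 4(I). By Proposition 2, the probe certifies every point at radius $1/4$. By Theorems 3 and 4, every Gaussian and every sign-symmetric noise has accuracy at most $0.51$ at radius $C\sqrt{\log d/d}$.

Given $y$, the signs $\omega_{ij}$ with $j<n$ are independent and uniform. The same holds for the family $(\omega_{in})_i$. So each coordinate of $x$ is the sum of two Rademacher sums, with variances $n-1$ and $1$. Hoeffding's inequality and a union bound give $\|x\|_\infty\le C\log d$ with probability at least $1-1/d$.

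Condition the data on this event. This raises the accuracy bound to at most $0.51/(1-1/d)\le0.52$. Finally, translate and rescale $[-C\log d,C\log d]^d$ onto $[0,1]^d$. ∎
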